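# Which Noise Distributions Smooth a Nondifferentiable Cost Functional? Sharp Converse Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Absolutely continuous additive noise in $R^n$ makes the expected value of every Lipschitz cost differentiable. We prove the converse, and we give it a quantitative form valid for every distribution. If shifts of length at most $r$ change the gradient of the expected value of every smooth 1-Lipschitz cost by at most $\delta$, then they change the noise distribution by at most $C(n)\,\delta\log(e+1/\delta)$ in total variation. For $n\ge2$, the logarithm cannot be improved. For convex Lipschitz costs and $n\ge2$, noise that always produces an $\alpha$-Hölder gradient must have Hausdorff dimension at least $\alpha n$, and this bound is attained. Noise that always produces a Lipschitz gradient must have a density in $L^{n/(n-1)}$. The results are then applied to smoothing by a fixed integration rule.

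## 1. Introduction

This paper is concerned with cost functionals of the form

$$F(x)=E\{f(x-\omega)\},\tag{1}$$

where $f:R^n\to R$ is Lipschitz and $\omega$ is a random vector with distribution $P$. The vector $\omega$ may be part of the problem, as with an uncertain demand. It may also be introduced deliberately, in order to replace $f$ by a function to which gradient methods apply.

Bertsekas (Ref. 1) considered both situations for convex $f$. He proved that $F$ is differentiable when $P$ is absolutely continuous, and he noted that this condition is only sufficient. He left open the practical value of deliberate smoothing, because it requires numerical integration. Later work (Refs. 2–4) derives the regularity of $F$ from that of the density of $P$. The basic estimate, for a 1-Lipschitz cost, is

$$|\nabla F(x+h)-\nabla F(x)|\le\|P_h-P\|,\tag{2}$$

where $P_h$ is the distribution of $\omega+h$ and $\|\cdot\|$ is the total variation norm.

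Inequality (2) treats $\nabla f$ as an arbitrary bounded vector field. Nothing is lost when $n=1$, and a classical theorem of Plessner (Ref. 5) then shows that absolute continuity is necessary for smoothing all Lipschitz costs. When $n\ge2$, gradients form a much smaller class. It is then conceivable that very irregular noise smooths every cost through cancellations that (2) ignores.

Our aim is to determine how far this is possible. Let $\delta(r)$ be the supremum of the left side of (2) over all smooth 1-Lipschitz costs, all $x$, and all $|h|\le r$. Let $\tau(r)$ be the supremum of the right side. In Section 2, we prove that, for every $P$,

$$\delta(r)\le\tau(r)\le C(n)\,\delta(r)\log\bigl(e+1/\delta(r)\bigr).\tag{3}$$

Thus, cancellations gain at most a logarithm. We show that they can gain this logarithm when $n\ge2$. We deduce that $F$ is differentiable for every Lipschitz cost iff $P$ is absolutely continuous, and we extend this equivalence to nonadditive noise under a rank condition.

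For convex costs the answer is different. By Proposition 2.3 of Ref. 1 and a theorem of Zajíček (Ref. 6), it is enough for differentiability that $P$ vanish on all hypersurfaces given by differences of convex functions. We find the least dimension of a noise that gives a prescribed Hölder exponent, and we show that absolute continuity becomes necessary again when a Lipschitz gradient is required. Section 3 treats the question of numerical integration.

The closest earlier work concerns the converse of Rademacher's theorem. Alberti and Marchese (Ref. 7) and De Philippis and Rindler (Ref. 8) proved that, for every singular measure, some Lipschitz function fails to be differentiable on a set of positive measure. This does not by itself decide the behavior of (1), since the irregularities of a nonconvex cost can cancel in the expectation. Our qualitative results bridge this gap by means of a theorem on Lipschitz-free spaces (Ref. 9).

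The proof of (3) takes from Ref. 8 the idea of combining a weak-type estimate with positivity, which is used there in a compactness argument. The extremal examples are related to Ornstein's noninequality (Ref. 10), and they follow the laminate and Riesz-product constructions of Refs. 11–12. The convex case uses the test function from the transportation proof of Sobolev's inequality (Ref. 13; see also Ref. 14). To our knowledge, inequality (3), its sharpness, and the converse theorems below have not been stated before.

## 2. Main Results

To avoid moment assumptions, we interpret (1) as $E\{f(x-\omega)-f(-\omega)\}$. This changes $F$ only by a constant whenever (1) is defined.

We write $B$ for the closed unit ball, $v_n$ for its volume, and $e_1,\dots,e_n$ for the coordinate vectors. Integrable functions are identified with measures, so that $\|\cdot\|$ also denotes the $L^1$ norm. Unless otherwise indicated, $C$ and $c$ are positive constants depending only on $n$. We fix a smooth radial probability density $\phi$ supported in $B$, and we put $\phi_r(x)=r^{-n}\phi(x/r)$. For a finite signed measure $\mu$, define

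$$\|\mu\|_*=\sup\Bigl\{\Bigl|\int\nabla f\,d\mu\Bigr| : f\in C^\infty(R^n),\ |\nabla f|\le1\Bigr\}.\tag{4}$$

This seminorm is invariant under translations and does not exceed $\|\mu\|$. The two moduli are

$$\delta(r)=\sup_{|h|\le r}\|P_h-P\|_*,\qquad \tau(r)=\sup_{|h|\le r}\|P_h-P\|.\tag{5}$$

Clearly, $\delta\le\tau\le2$ and $\delta(2r)\le2\delta(r)$. If $P$ has a density, then $\nabla F=\nabla f*P$ is continuous for every Lipschitz $f$. Mollifying $f$ shows that $\delta$ is then a modulus of continuity of $\nabla F$ for all 1-Lipschitz costs, smooth or not.

We begin with the principal estimate.

**Proposition 2.1.** For every probability measure $P$ on $R^n$ and every $r>0$,

$$\tau(r)\le C\,\delta(r)\log\bigl(e+1/\delta(r)\bigr).\tag{6}$$

**Proof.** By scaling, take $r=1$. Let $d>0$ be any upper bound for $\delta(1)$. Since $\tau\le2$, we may assume that $d\le1/2$. Put

$$\rho=P*\phi,\qquad \mu=P_h-\rho,\qquad |h|\le1.$$

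It suffices to prove that $\|\mu\|\le Cd\log(1/d)$, since we may apply this bound with $h$ and with $0$.

We have $\|\mu\|_*\le2d$. Hence, for each $j$, the functional $\nabla f\mapsto\int\partial_jf\,d\mu$, $f\in C_c^\infty$, has norm at most $2d$ with respect to the uniform norm. By the Hahn–Banach and Riesz theorems, there are measures $T_{jk}$ such that

$$\partial_j\mu=\sum_k\partial_kT_{jk},\qquad \|T_{jk}\|\le2d.\tag{7}$$

Convolving $P$ and all the $T_{jk}$ with $\phi_\eta$ preserves (7), and the total variation norm is lower semicontinuous as $\eta\to0$. We may therefore assume that these measures are smooth, bounded, integrable functions.

Let $R=1/d$, and let $\Gamma$ be the fundamental solution of the Laplacian. By the mean value property, $H=\Gamma-\Gamma*\phi_R$ vanishes outside $RB$. Equation (7) gives

$$u:=\mu-\mu*\phi_R=H*\Delta\mu=\sum_{j,k}\partial_j\partial_k(H*T_{jk}).\tag{8}$$

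The operator $g\mapsto\partial_j\partial_k(H*g)$ is the second-order Riesz transform $\partial_j\partial_k\Delta^{-1}$ applied to $g-g*\phi_R$. By the Calderón–Zygmund theorem (Ref. 15, Chapters II–III), the set where its absolute value exceeds $t$ has Lebesgue measure at most $C\|g\|/t$.

Partition $R^n$ into cubes $Q$ of side $R$, and let $3Q$ be the concentric cube of side $3R$. The values of (8) on $Q$ depend only on the restrictions of the $T_{jk}$ to $3Q$. Consequently,

$$\operatorname{meas}\{x\in Q:|u(x)|>t\}\le a_Q/t,\qquad \sum_Qa_Q\le Cd,\tag{9}$$

where $a_Q=C\sum_{j,k}\int_{3Q}|T_{jk}|$. The numbers $b_Q=\sup_Q\rho$ satisfy $b_Q\le CP(3Q)$, so that $\sum_Qb_Q\le C$.

We now use the positivity of $P$. Since $\mu\ge-\rho$, the negative part of $\mu$ satisfies

$$\mu_-\le\min(\rho,|u|)+|\mu*\phi_R|.\tag{10}$$

By (9) and the inequality $\min(A,a/t)\le2a/(t+a/A)$,

$$\int_Q\min(\rho,|u|)\le\int_0^{b_Q}\min(R^n,a_Q/t)\,dt\le2a_Q\log(1+R^nb_Q/a_Q).$$

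The function $a\log(1+b/a)$, taken to be zero when $a=0$, is concave, positively homogeneous, and nondecreasing in both variables. Summing over the cubes therefore gives

$$\int\min(\rho,|u|)\le Cd\log(1+CR^n/d)\le Cd\log(1/d).$$

The last term of (10) has norm at most

$$\|\phi_R(\cdot-h)-\phi_R*\phi\|\le2\|\nabla\phi_R\|=Cd.$$

Finally, $\int\mu=0$, and so $\|\mu\|=2\int\mu_-\le Cd\log(1/d)$. ∎

The logarithm in (6) is not a defect of the proof. To show this, we construct functions whose derivatives are large in $L^1$ but are hardly detected by gradient fields.

**Lemma 2.1.** Let $n\ge2$, let $U$ be an open ball, let $k$ be a positive integer, and let $\eta>0$. There is a function $u\in C_c^\infty(U)$ such that

$$|u|\le\eta,\qquad |\nabla u|\le C_U2^k,\qquad \|\partial_1u\|\ge k/4-3,\qquad \max_i\|\partial_iu\|_*\le6\sqrt n,\tag{11}$$

where $C_U$ depends only on $U$.

**Proof.** Fix a probability density $\zeta\in C_c^\infty(U)$. Let $s$ be a smooth 1-periodic function with mean zero and $|s|\le1$, and let $\sigma$ be a periodic primitive of $s$. Put $i(j)=1$ for odd $j$ and $i(j)=2$ for even $j$. For frequencies $N_1,\dots,N_k$, define

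$$s_j=s(N_jx_{i(j)}),\qquad \Pi_j=\prod_{l\le j}(1+s_l),\qquad d_j=\Pi_{j-1}s_j,$$

$$w_j=\zeta\,\Pi_{j-1}\,\sigma(N_jx_{i(j)})/N_j,$$

with $\Pi_0=1$. Let $u$ and $a$ be the sums of the $w_j$ and of the $d_j$, respectively, over odd $j$. Let $v$ and $b$ be the corresponding sums over even $j$.

If each $N_j$ is large in terms of the preceding ones, then $w_j$ and $\nabla w_j-\zeta d_je_{i(j)}$ are uniformly as small as we wish. We may thus arrange that $|u|\le\eta$ and that

$$\nabla u-\zeta ae_1,\qquad \nabla v-\zeta be_2\tag{12}$$

have uniform norm and $L^1$ norm at most 1. Since $|d_j|\le2^{j-1}$, the first two assertions of (11) follow.

Under the measure $\zeta\,dx$, the law of $(s_1,\dots,s_k)$ tends to that of independent copies of $s(t)$, with $t$ uniform on $[0,1]$, when $N_k,\dots,N_1$ tend to infinity in this order. We choose $s$ equal to $\pm1$ outside a sufficiently small part of its period. Up to arbitrarily small errors, we may then compute $\int\zeta|a\pm b|$ as if the $s_j$ were independent random signs.

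For such signs, $a+b=\Pi_k-1$ has expected absolute value at most 2. Suppose that the first negative sign has index $m\le k$, an event of probability $2^{-m}$. Then $d_j=2^{j-1}$ for $j<m$, $d_m=-2^{m-1}$, and the later terms vanish. On this event,

$$|a-b|=2^{m-1}+(2^{m-2}-2^{m-3}+\cdots)\ge2^{m-1}.$$

Thus $E\{|a-b|\}\ge k/2$, and we can arrange that

$$\int\zeta|a+b|\le3,\qquad \int\zeta|a-b|\ge k/2-1.$$

Together with (12), these inequalities give $\|\partial_1u\|\ge k/4-3$ and $\|\partial_1u+\partial_2v\|\le5$.

Now let $f$ be smooth, with $|\nabla f|\le1$. Integration by parts gives $\int\partial_iu\,\partial_lf=\int\partial_lu\,\partial_if$. By (12), this quantity has absolute value at most 1 unless $i=l=1$. In the remaining case,

$$\int\partial_1u\,\partial_1f=\int(\partial_1u+\partial_2v)\,\partial_1f-\int\partial_1v\,\partial_2f,$$

which has absolute value at most 6. This proves the last assertion. ∎

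**Proposition 2.2.** Let $n\ge2$.

(a) There are smooth, compactly supported probability densities $P$ and numbers $r>0$, with $\delta(r)$ positive and arbitrarily small, such that $\tau(r)\ge c\,\delta(r)\log(e+1/\delta(r))$.

(b) There is a continuous, compactly supported probability density which is not of bounded variation, but for which $\nabla F$ is Lipschitz for every Lipschitz cost.

**Proof.** Fix a smooth, compactly supported probability density $\rho_0$ which is positive on $B$.

(a) Put $r=c2^{-k}$, and apply Lemma 2.1 in the interior of $B$ with $\eta=r$. If $c$ is small, then $P=\rho_0+r\,\partial_1u$ is a probability density. We have

$$\delta(r)\le r\|\nabla\rho_0\|+2r\|\partial_1u\|_*\le Cr.$$

On the other hand,

$$\tau(r)\ge\|P-P*\phi_r\|\ge r\|\partial_1u\|-r\|u*\partial_1\phi_r\|-r\|\nabla\rho_0\|\ge r(k/4-C).$$

For large $k$, the last expression is at least $cr\log(1/r)$. In particular, $\delta(r)>0$ by (6). The assertion follows because $t\log(e+1/t)$ is increasing.

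(b) Choose disjoint open balls $U_m\subset B$, $m\ge1$. Let $u_m$ be given by Lemma 2.1 with $U=U_m$, $k=4^m$, and $\eta=\min_B\rho_0$. Normalize the nonnegative continuous function $\rho_0+\sum_m2^{-m}u_m$ to have integral one. Since

$$\|u_m(\cdot-h)-u_m\|_*\le|h|\sum_i\|\partial_iu_m\|_*\le C|h|,$$

we obtain $\delta(r)=O(r)$. The variation of the density is infinite, because the $U_m$ are disjoint and $\sum_m2^{-m}\|\partial_1u_m\|=\infty$. ∎

Bounded variation of the density is equivalent to $\tau(r)=O(r)$, which is what (2) requires in order to give a Lipschitz gradient. Part (b) shows that this condition is not necessary. Proposition 2.1 shows that $\tau(r)=O(r\log(1/r))$, as $r\to0$, is necessary for $\delta(r)=O(r)$.

We next consider differentiability without a prescribed modulus. Here one cannot proceed by looking for corners. Indeed, there are singular measures on the line whose distribution functions have second differences uniformly $o(h)$ (Ref. 16). Multiplying by a smooth cutoff gives a singular $P$ for which $F(x+h)+F(x-h)-2F(x)=o(h)$ for every Lipschitz cost.

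Let $\mathrm{Lip}_0$ be the Banach space of Lipschitz functions on $R^n$ that vanish at the origin. Let $\mathcal L$ be the closed span, in its dual, of the evaluation functionals $\epsilon_y$. The dual of $\mathcal L$ is $\mathrm{Lip}_0$. We use two known facts: the space $\mathcal L$ is weakly sequentially complete (Ref. 9), and each of its elements has the form $f\mapsto\int\langle\nabla f,T\rangle\,dy$, with $T\in L^1(R^n;R^n)$ (Ref. 17).

**Lemma 2.2.** Let $Y,Y_1,Y_2,\dots$ be random vectors with $E\{|Y_k-Y|\}<\infty$. Suppose that the finite limit

$$\ell(f)=\lim_{k\to\infty}k\,E\{f(Y_k)-f(Y)\}$$

exists for every Lipschitz $f$. Then there is an integrable vector field $T$ such that $\ell(f)=\int\langle\nabla f,T\rangle\,dy$ for every Lipschitz $f$.

**Proof.** The map $y\mapsto\epsilon_y$ is an isometry into the separable space $\mathcal L$. Hence $kE\{\epsilon_{Y_k}-\epsilon_Y\}$ is defined as a Bochner integral in $\mathcal L$. By hypothesis, this sequence is weakly Cauchy. The two facts just stated complete the proof. ∎

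**Proposition 2.3.** The following statements are equivalent.

(a) $P$ is absolutely continuous with respect to Lebesgue measure.

(b) For every Lipschitz $f$, the function $F$ is continuously differentiable and $\nabla F(x)=E\{\nabla f(x-\omega)\}$.

(c) There is a point $x_0$ such that, for every compactly supported Lipschitz $f$, the one-sided derivatives $F'(x_0;e_j)$, $j=1,\dots,n$, exist.

**Proof.** Rademacher's theorem, dominated convergence, and continuity of translations in $L^1$ show that (a) implies (b). Clearly, (b) implies (c).

Assume (c), and let $f\in\mathrm{Lip}_0$. Multiply $f$ by a cutoff which equals one on $mB$, vanishes outside $2mB$, and is $(1/m)$-Lipschitz. The products have uniformly bounded Lipschitz constants. For steps of length at most one, the resulting change in the difference quotients of $F$ at $x_0$ is at most

$$C\operatorname{Lip}(f)\,P\{|\omega|>m-|x_0|-1\}.$$

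This tends to zero, so the derivatives in (c) exist for every Lipschitz $f$.

Apply Lemma 2.2 with $Y=x_0-\omega$ and $Y_k=Y+e_j/k$. We obtain integrable fields $T_j$ such that $\partial_jF(x_0)=\int\langle\nabla f,T_j\rangle\,dy$ for every smooth Lipschitz $f$. Using this identity for translates of $f$ gives

$$\delta(r)\le\sum_j\sup_{|h|\le r}\|T_j(\cdot-h)-T_j\|\longrightarrow0\qquad(r\to0).$$

By Proposition 2.1, $\|P-P*\phi_r\|\le\tau(r)\to0$. Thus $P$ is a limit in total variation of absolutely continuous measures, which proves (a). ∎

Proposition 2.1 also measures what survives when $P$ is not absolutely continuous. A singular probability measure has $\tau(r)=2$, and hence $\delta(r)\ge c$, for every $r$. The absolutely continuous part of $P$ contributes nothing as $r\to0$. Therefore, if the singular part has mass $s$,

$$cs\le\lim_{r\to0}\delta(r)\le2s.\tag{13}$$

The qualitative equivalence does not require additive noise. Consider, up to an additive constant, the functional

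$$F(x)=E\{f(g(x,\omega))\},\qquad x\in R^p,\tag{14}$$

where $g$ takes values in $R^n$ and is measurable in $\omega$.

**Proposition 2.4.** Assume that $g(\cdot,\omega)$ is almost surely differentiable at $x_0$, and that $|g(x,\omega)-g(x_0,\omega)|\le K(\omega)|x-x_0|$, with $E\{K\}<\infty$. Let $\nu$ be the distribution of $Y=g(x_0,\omega)$. Assume that the $n\times p$ matrix

$$J(y)=E\{\nabla_xg(x_0,\omega)\mid Y=y\}$$

has rank $n$ for $\nu$-almost every $y$. Then the functional (14) is differentiable at $x_0$ for every Lipschitz $f$ iff $\nu$ is absolutely continuous.

**Proof.** If $\nu$ is absolutely continuous, then $f$ is almost surely differentiable at $Y$. The chain rule and dominated convergence give the result.

Conversely, apply Lemma 2.2 with $Y_k=g(x_0+e_j/k,\omega)$. If $J_j$ is the $j$th column of $J$, we obtain an integrable field $T_j$ such that

$$\int\langle\nabla f,J_j\rangle\,d\nu=\int\langle\nabla f,T_j\rangle\,dy,\qquad f\in C_c^\infty.$$

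Thus $N_j=J_j\nu-T_j\,dy$ is a finite vector measure with zero divergence. Its singular part is $J_j\nu^s$, where $\nu^s$ is the singular part of $\nu$.

We use the following case of Corollary 1.12 of Ref. 8. Let $n$ finite vector measures on $R^n$ have zero divergence. If a positive measure $\lambda$ is absolutely continuous with respect to the variation of each, and their directions span $R^n$ at $\lambda$-almost every point, then $\lambda$ is absolutely continuous with respect to Lebesgue measure.

Take for $\lambda$ the restriction of $\nu^s$ to the set where a given choice of $n$ columns of $J$ is linearly independent. It follows that $\lambda=0$. These finitely many sets cover $\nu$-almost all of $R^n$, so $\nu^s=0$. ∎

For example, the rank condition holds in production planning with positive integrable yields $\xi_i$ and demands $\omega_i$, where $g_i=\xi_ix_i-\omega_i$. The expected value of every Lipschitz profit function is then differentiable at a production plan precisely when the vector of surpluses has a joint density at that plan.

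We return to additive noise. For Hölder exponents strictly between 0 and 1, a standard dyadic argument removes the logarithm from (6). We include it to complete the classification.

**Proposition 2.5.** Let $0<\alpha<1$. The gradient $\nabla F$ exists and is $\alpha$-Hölder on $R^n$ for every Lipschitz cost iff $\sup_{r>0}\tau(r)/r^\alpha<\infty$.

**Proof.** If the supremum is finite, then $P$ has a density and (2) applies. Conversely, the uniform boundedness principle in $\mathrm{Lip}_0$ gives $\delta(r)\le Ar^\alpha$ for some $A$.

The function $G_s=\Gamma*(\phi_s-\phi_{2s})$ is smooth and compactly supported. By scaling, $\|\nabla G_s\|\le Cs$ and $\|\nabla^2G_s\|\le C$. Write

$$D_s:=P*(\phi_s*\phi_s-\phi_{2s}*\phi_{2s})=\sum_j\partial_jG_s*\nu_j,\qquad \nu_j=P*\partial_j(\phi_s+\phi_{2s}).$$

Since $\partial_j(\phi_s+\phi_{2s})$ has integral zero, $\|\nu_j\|_*\le C\delta(2s)/s$. For $K\in C_c^\infty$, testing against bounded functions shows that $\|\partial_jK*\nu_j\|\le\|\nabla K\|\,\|\nu_j\|_*$. Hence

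$$\|D_s\|+s\|\nabla D_s\|\le C\delta(2s).$$

The sum of $D_s(\cdot-h)-D_s$ over $s=2^k$, with $k$ ranging over all integers, converges weakly to $P_h-P$. Therefore,

$$\tau(r)\le CA\sum_k\min(1,r2^{-k})\,2^{k\alpha}=O(r^\alpha).\qquad∎$$

We turn to convex costs, and we assume from now on that $n\ge2$. Put $n'=n/(n-1)$, and let $\chi_r$ be the uniform probability density on $rB$. For a continuously differentiable convex Lipschitz cost, define

$$A_r(f)=\tfrac12\int_{|\theta|=1}\langle\nabla F(r\theta)-\nabla F(-r\theta),\theta\rangle\,d\theta,\tag{15}$$

where $d\theta$ is normalized surface measure. This quantity is additive in $f$, and it is nonnegative by convexity.

**Lemma 2.3.** For every $P$ and every $r>0$,

$$\sup_fA_r(f)\ge r\,v_n^{1/n}\,\|P*\chi_r\|_{L^{n'}},\tag{16}$$

where the supremum is over smooth convex 1-Lipschitz costs.

**Proof.** Let $q(y)=(P*\chi_r)(-y)$. Apply the divergence theorem to $f(\cdot-\omega)$ on $rB$, and take expectations. This gives

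$$A_r(f)=(r/n)\int\Delta f\,q\,dy.\tag{17}$$

Let $g\ge0$ be continuous and compactly supported, with $\int g^n=1$. By Brenier's theorem, there is a convex function $\psi$ whose gradient maps $g^n\,dy$ to the uniform distribution on $B$. Since the target is $B$, we may take $\psi$ to be finite and 1-Lipschitz on $R^n$. Its almost everywhere defined Hessian satisfies $\det\nabla^2\psi=v_ng^n$ almost everywhere on $\{g>0\}$ (Refs. 18–19).

The singular part of the Laplacian of a convex function is nonnegative. By the arithmetic–geometric mean inequality, $\Delta\psi\ge nv_n^{1/n}g$ as measures. Substitute $f=\psi*\phi_\eta$ in (17), and let $\eta\to0$. We obtain

$$\sup_fA_r(f)\ge r\,v_n^{1/n}\int gq.$$

Taking the supremum over $g$ proves (16). ∎

**Proposition 2.6.** Let $n\ge2$ and $0<\alpha\le1$. Suppose that, for every convex Lipschitz cost $f$, the function $F$ is differentiable and there is a constant $C_f$ with

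$$|\nabla F(x)-\nabla F(0)|\le C_f|x|^\alpha,\qquad |x|\le1.\tag{18}$$

Then $P$ vanishes on every Borel set of Hausdorff dimension less than $\alpha n$. If $\alpha=1$, then $P$ has a density in $L^{n/(n-1)}$.

Both conclusions are sharp. For each $\alpha<1$, there is a distribution supported on a compact set of dimension $\alpha n$ for which $\nabla F$ is $\alpha$-Hölder on $R^n$ for every convex Lipschitz cost. For $\alpha=1$, the exponent $n/(n-1)$ cannot be increased.

**Proof.** We first claim that $A_r(f)/r^\alpha$ is bounded over all $r\le1$ and all smooth convex 1-Lipschitz $f$. Otherwise, choose such functions $f_k$, with $f_k(0)=0$, and radii $r_k\le1$ so that $A_{r_k}(f_k)\ge4^kr_k^\alpha$. The cost $f=\sum_{k\ge1}2^{-k}f_k$ is convex, Lipschitz, and continuously differentiable. By additivity and nonnegativity, $A_{r_k}(f)\ge2^kr_k^\alpha$, contrary to (18).

Lemma 2.3 now gives a constant $A$ such that

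$$\|P*\chi_r\|_{L^{n'}}\le Ar^{\alpha-1},\qquad r\le1.\tag{19}$$

If $\alpha=1$, weak compactness in $L^{n'}$ shows that $P$ has a density in that space.

For general $\alpha$, let $S$ be a union of $N$ balls of radius $r\le1$. Hölder's inequality and (19) give

$$P(S)\le\int_{S+rB}P*\chi_r\le CA\,N^{1/n}r^\alpha.$$

Suppose that a set has dimension less than $s$, where $s<\alpha n$. For every $m$, it can be covered by balls of radii $2^{-k}$, $k\ge m$, with at most $2^{ks}$ balls of radius $2^{-k}$. Its probability is therefore at most $CA\sum_{k\ge m}2^{k(s/n-\alpha)}$, which tends to zero.

To prove sharpness for $\alpha<1$, let the coordinates of $\omega$ be independent. Give each the natural distribution on the Cantor set with two pieces of ratio $2^{-1/\alpha}$. The support of $P$ has dimension $\alpha n$, and each coordinate lies in an interval of length $\ell$ with probability $O(\ell^\alpha)$. A convex 1-Lipschitz function $g$ on the line satisfies

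$$g(t+h)+g(t-h)-2g(t)=\int(h-|t-y|)_+\,dg'(y),\qquad \int dg'\le2.$$

Conditioning on all coordinates but the $j$th, we find, uniformly in $x$, that

$$F(x+he_j)+F(x-he_j)-2F(x)=O(h^{1+\alpha}).$$

Let $z\in\partial F(x)$. The function $y\mapsto F(x+y)-F(x)-\langle z,y\rangle$ is nonnegative and convex, and it is $O(h^{1+\alpha})$ at the points $\pm he_j$. Hence it is $O(|y|^{1+\alpha})$, and $F$ is differentiable. Use this upper bound at $x$, and the subgradient inequalities at $x$ and $x'$. For $|y|=|x'-x|$, we obtain

$$\langle\nabla F(x')-\nabla F(x),y\rangle=O(|y|^{1+\alpha}).$$

Thus $\nabla F$ is $\alpha$-Hölder.

Finally, for $0<\beta<n-1$, the density proportional to $(|x|^{-\beta}-1)_+$ has an integrable gradient. By (2), it produces a Lipschitz gradient for every Lipschitz cost. It belongs to $L^p$ only for $p<n/\beta$, and $\beta$ may be arbitrarily close to $n-1$. ∎

## 3. Problem of Smoothing by a Fixed Integration Rule

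Suppose that the expectation (1) is evaluated by a rule with distinct nodes $\omega_i$ and positive weights $p_i$ of sum one. The functional actually minimized is then

$$F(x)=\sum_{i=1}^Np_if(x-\omega_i).\tag{20}$$

For nonconvex costs, such a rule need not reduce a corner at all. The 1-Lipschitz cost $f(y)=\min_i|y+\omega_i|$ gives $F(x)=|x|$ near the origin.

For a convex cost, the size of a corner may be measured by the diameter of $\partial F(x)$. This diameter is at most 2 when $f$ is 1-Lipschitz. We ask how much smaller it can be made for all such costs.

**Proposition 3.1.** Let $n\ge2$. For every rule (20), there is a convex 1-Lipschitz cost such that

$$\operatorname{diam}\partial F(0)\ge2\Bigl(\sum_ip_i^{n'}\Bigr)^{1/n'}\ge2N^{-1/n}.\tag{21}$$

For the equally weighted product grid with $N=m^n$ nodes, every convex 1-Lipschitz cost satisfies $\operatorname{diam}\partial F(x)\le2\sqrt n\,N^{-1/n}$ for all $x$.

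**Proof.** Put $\kappa=(\sum_ip_i^{n'})^{1/n'}$. Hölder's inequality gives $\kappa\ge N^{-1/n}$. For small $r$, the balls $\omega_i+rB$ are disjoint, and the right side of (16) equals $\kappa$. Hence there are smooth convex 1-Lipschitz costs $f_k$, with $f_k(0)=0$, and points $x_k\to0$ such that

$$\liminf_k|\nabla F_k(x_k)-\nabla F_k(-x_k)|\ge2\kappa.$$

Along a subsequence, $f_k$ converges locally uniformly to a convex 1-Lipschitz function $f$, and both gradients converge. Passing to the limit in the subgradient inequality shows that both limits belong to $\partial F(0)$. This proves (21).

For the grid, consider the $m$ nodes on a line parallel to $e_j$. The jumps of the derivative of $f$ along the corresponding line have sum at most 2. Averaging over the lines gives

$$F'(x;e_j)+F'(x;-e_j)\le2/m.$$

Thus $\partial F(x)$ lies in a cube of side $2/m$. ∎

For $0<\varepsilon<2$, the least number of nodes that reduces every convex corner to diameter $\varepsilon$ therefore lies between $(2/\varepsilon)^n$ and $\lceil2\sqrt n/\varepsilon\rceil^n$. Even halving the worst corner requires $2^n$ nodes, however the nodes and weights are chosen.

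Bertsekas expected smoothing by numerical integration to be most useful when few variables are involved. Proposition 3.1 confirms this for rules fixed in advance of the cost. It places no restriction on methods that draw new perturbations at each iteration, such as those of Refs. 3–4.

## 4. Conclusions

We have obtained converses to the principle that noise averages out nondifferentiability. For Lipschitz costs and additive noise, absolute continuity is necessary and sufficient for differentiability. In each fixed dimension, the best modulus of continuity of the gradient agrees with the total variation modulus of the noise up to a logarithm, and this logarithm is sharp when $n\ge2$. For convex Lipschitz costs and $n\ge2$, the least dimension of a noise that guarantees Hölder exponent $\alpha$ is $\alpha n$, and a Lipschitz gradient requires a density.

We have not determined how the constant in (3) depends on $n$. Nor have we found an explicit description of the distributions that always produce a Lipschitz gradient. Proposition 2.2 shows that, when $n\ge2$, bounded variation of the density is not that description.

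## References

1. BERTSEKAS, D. P., *Stochastic Optimization Problems with Nondifferentiable Cost Functionals*, Journal of Optimization Theory and Applications, Vol. 12, 1973.
2. ERMOLIEV, Y. M., NORKIN, V. I., and WETS, R. J.-B., *The Minimization of Semicontinuous Functions: Mollifier Subgradients*, SIAM Journal on Control and Optimization, Vol. 33, 1995.
3. DUCHI, J. C., BARTLETT, P. L., and WAINWRIGHT, M. J., *Randomized Smoothing for Stochastic Optimization*, SIAM Journal on Optimization, Vol. 22, 2012.
4. NESTEROV, Y., and SPOKOINY, V., *Random Gradient-Free Minimization of Convex Functions*, Foundations of Computational Mathematics, Vol. 17, 2017.
5. PLESSNER, A., *Eine Kennzeichnung der totalstetigen Funktionen*, Journal für die Reine und Angewandte Mathematik, Vol. 160, 1929.
6. ZAJÍČEK, L., *On the Differentiation of Convex Functions in Finite and Infinite Dimensional Spaces*, Czechoslovak Mathematical Journal, Vol. 29, 1979.
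7. ALBERTI, G., and MARCHESE, A., *On the Differentiability of Lipschitz Functions with Respect to Measures in the Euclidean Space*, Geometric and Functional Analysis, Vol. 26, 2016.
8. DE PHILIPPIS, G., and RINDLER, F., *On the Structure of $\mathcal A$-Free Measures and Applications*, Annals of Mathematics, Vol. 184, 2016.
9. CÚTH, M., DOUCHA, M., and WOJTASZCZYK, P., *On the Structure of Lipschitz-Free Spaces*, Proceedings of the American Mathematical Society, Vol. 144, 2016.
10. ORNSTEIN, D., *A Non-Inequality for Differential Operators in the $L_1$ Norm*, Archive for Rational Mechanics and Analysis, Vol. 11, 1962.
11. CONTI, S., FARACO, D., and MAGGI, F., *A New Approach to Counterexamples to $L^1$ Estimates: Korn's Inequality, Geometric Rigidity, and Regularity for Gradients of Separately Convex Functions*, Archive for Rational Mechanics and Analysis, Vol. 175, 2005.
12. KAZANIECKI, K., and WOJCIECHOWSKI, M., *Ornstein's Non-Inequalities: Riesz Product Approach*, arXiv preprint, 2014.
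13. CORDERO-ERAUSQUIN, D., NAZARET, B., and VILLANI, C., *A Mass-Transportation Approach to Sharp Sobolev and Gagliardo–Nirenberg Inequalities*, Advances in Mathematics, Vol. 182, 2004.
14. SERRE, D., *Divergence-Free Positive Symmetric Tensors and Fluid Dynamics*, Annales de l'Institut Henri Poincaré, Analyse Non Linéaire, Vol. 35, 2018.
15. STEIN, E. M., *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, Princeton, New Jersey, 1970.
16. KAHANE, J.-P., *Trois Notes sur les Ensembles Parfaits Linéaires*, L'Enseignement Mathématique, Vol. 15, 1969.
17. CÚTH, M., KALENDA, O. F. K., and KAPLICKÝ, P., *Isometric Representation of Lipschitz-Free Spaces over Convex Domains in Finite-Dimensional Spaces*, Mathematika, Vol. 63, 2017.
18. BRENIER, Y., *Polar Factorization and Monotone Rearrangement of Vector-Valued Functions*, Communications on Pure and Applied Mathematics, Vol. 44, 1991.
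19. McCANN, R. J., *A Convexity Principle for Interacting Gases*, Advances in Mathematics, Vol. 128, 1997.
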